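# The Limits of Averaging: Optimal Pseudo-Samples for Removing Unwanted Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expression studies without replicate assays can be normalized by RUV-III using pseudo-samples, which are averages over pools of assays from one biological class. Existing theory proves consistency when the pseudo-samples match exactly in biology, and when the pool size $b_1$ and the number $b_2$ of pools containing an assay are bounded. We ask how well the best pools can do. We use a Gaussian model with $m$ assays, a fixed number of classes, biological variation within classes, and $k$ standardized unwanted factors orthogonal to the classes. The pools may depend on these factors. When all available components are fitted and negative controls are plentiful, the error per gene is governed by one number $D$. For factors of bounded leverage and $k\le m/\log^5m$, we find the worst-case value of the smallest $D$, up to constants, for all $b_1$ and $b_2$. For fixed $b_2$, unrestricted pool size and $m=k^{\gamma+o(1)}$, this value is asymptotically $2\sqrt{km}$ if $1<\gamma<3$, where single assays do as well as any averages, and $k^2/(4b_2\log k)$ if $\gamma>3$. For fixed $k$ and one pervasive within-class biological factor, bounded $b_1,b_2$ limit the relative error to order $m^{-1/4}$ whenever the fitted dimension differs from $k$, and for every fitted dimension if that factor is strong enough. Large pools attain $m^{-1/2}$.

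## 1 Introduction

### 1.1 Background and earlier work

RUV-III (Molania et al. 2019) learns how genes respond to unwanted variation from differences between replicate assays. It then uses negative control genes to find how much of that variation each assay carries. Many studies have no replicates. For these, Molania et al. (2023) average assays of the same known biological class and treat the averages as replicates of each other. The device is called pseudo-replicates of pseudo-samples (PRPS). Prieto León et al. (2025) study related methods for single-cell data and warn that a poor implementation can remove biology.

Jiang, Gagnon-Bartsch and Speed (2023), hereafter JGS, supplied an asymptotic theory. Their Theorem 5 shows that PRPS removes the unwanted variation, in relative spectral norm, if the biology of pseudo-replicates cancels exactly. It requires that (a) each average involves a bounded number of assays, and (b) each assay enters a bounded number of averages. They leave aside averages of growing size. They recommend fitting many components, such as all that are available, and their simulations suggest an error of order $m^{-1/2}$ for $m$ assays. We show that (a) and (b), which were adopted to simplify the theory, each limit the attainable accuracy, and we determine by how much.

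Removing unwanted variation is a form of block-missing matrix completion (Gerard and Stephens 2017), for which efficient estimators are known (Yan and Wainwright 2024). There the observed block is given. With PRPS the analyst creates it, which raises a question of design.

That question goes back to work on grouped data by Prais and Aitchison (1954) and Cox (1957). Agarwal et al. (2024) give upper bounds for regression from disjoint groups. Quantization theory says that $r$ cells can retain a fraction of about $1-r^{-2/k}$ of the *total* variance of a $k$-dimensional Gaussian source, and that other sources are no harder (Shannon 1959; Lapidoth 1997). Barnes et al. (2020) bound the trace of the Fisher information retained by a quantizer. For PRPS the total is not enough, because a single missed direction of unwanted variation stays in the data. The optimal dimension-free bounds on the covariance lost by a partition (Jain et al. 2022; Boedihardjo et al. 2023) do concern the whole matrix. For isotropic data, however, they are informative only when $r$ is exponential in $k$. We need to control an inverse covariance matrix with polynomially many pools, which may overlap and may be limited in size.

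### 1.2 Overview of the setting and the contribution

There are $m$ assays of $n$ genes. The assays fall into $s$ known classes, with $m\times s$ indicator matrix $M$, and $s$ is fixed throughout. The data, and their submatrix for the $n_c$ negative controls, are

$$Y=M\eta+X\beta+W\alpha+\epsilon,\qquad Y_c=1_m\mu_c+W\alpha_c+\epsilon_c.\tag{1}$$

Here $\eta$ holds the class means, $X\beta$ is the biological variation within classes, and $W\alpha$ is unwanted. The matrices $\eta$, $\beta$ and $W$ are not random, $X$ is $m\times p$, and $W$ is $m\times k$ with rows $w_i'$. We assume:

(I) the entries of $X$, $\alpha$ and $\epsilon$ are independent standard normal variables;

(II) $W'W=mI_k$ and $M'W=0$.

Let $\mathcal W$ be the set of matrices satisfying (II). Let $\mathcal W_\kappa$ be the subset of bounded leverage, where $|w_i|^2\le\kappa k$ for all $i$. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_2$ for the Frobenius norm, and $P_{M^\perp}$ for the projection orthogonal to the columns of $M$.

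**Definition 1.** A *design* is a list of nonempty sets of assays, called *pools*, divided into pseudo-replicate (PR) sets. All pools of a PR set lie in one class. The design belongs to $\mathcal C(b_1,b_2)$ if each pool has at most $b_1$ members and each assay lies in at most $b_2$ pools.

Pools of size one are allowed, and $b_1=m$ puts no limit on size. A design may depend on $M$ and $W$, but not on $X$, $\alpha$ or $\epsilon$. Our lower bounds therefore hold even for an analyst who knows $W$ when forming the pools.

Give pool $S$ the row vector $1_S'/|S|$, and center these rows within each PR set. Call the resulting matrix $\Gamma$, so that $\Gamma M=0$. Let $\mathcal V$ be its row space, $d=\dim\mathcal V$, and $\Pi$ the projection onto $\mathcal V$. Exact matching, as in JGS, means $\Gamma X\beta=0$. Under (I) this holds in expectation.

Let $U_K$ contain the first $K$ left singular vectors of $\Gamma Y$. RUV-III with $K$ components, and its error, are given by

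$$\hat\alpha=U_K'\Gamma Y,\qquad \hat W=P_{1^\perp}Y_c\hat\alpha_c'(\hat\alpha_c\hat\alpha_c')^{-1},\qquad \Delta_K=\hat W\hat\alpha-W\alpha .\tag{2}$$

Call $K$ *admissible* if $1\le K\le d$ and the inverse exists. JGS center over the original assays and the pseudo-samples together. That adds to $\Delta_K$ a matrix with identical rows, which cannot reduce either norm because $1_m'\Delta_K=0$.

The quality of a design is measured by

$$T=(m+1)\operatorname{tr}(I_k+W'\Pi W)^{-1},\qquad D=d+T-k.\tag{3}$$

Section 2 shows that $D$ governs the error when $K=d$, and that $T$ bounds the error of every estimator based on the PR contrasts. Section 3 finds the worst-case order of the smallest $D$ for all $b_1,b_2$. Three special cases, for $W\in\mathcal W_\kappa$ and $k\le m/\log^5m$, are as follows.

| Restriction on the pools | Order of the smallest $D$ |
|---|---|
| $b_1$ bounded, any $b_2$ | $\sqrt{km}$ |
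| $b_1=m$, $b_2$ bounded | $\min\{\sqrt{km},\ k^2/\log(e+k)\}$ |
| $b_1=m$, $b_2=k$ | $k$ |

Section 4 treats general $K$ under the loss of JGS, with $k$ fixed. Section 5 finds exact constants when only $b_2$ is bounded. All proofs are in Section 6.

## 2 Error analysis for a given design

The first result needs neither (a) nor (b). A subscript $j$ denotes the $j$th column.

**Theorem 1.** Assume (I) and (II), and let gene $j$ not be a control.

(i) If $1\le d\le n_c-2$, then

$$1-\frac{D+1}{m+1}\ \le\ \frac{\mathrm E|(\Delta_d)_j|^2}{(1+|\beta_j|^2)D}\ \le\ 1+\frac{2m}{n_c-d-1}.$$

(ii) Every estimator of $W\alpha_j$ that is a function of $(W,Y_c,\Gamma Y)$ has mean squared error at least $mT/(m+1)$.

The ratio in (i) tends to one if $D=o(m)$ and $m=o(n_c)$. The individual part $X\beta_j+\epsilon_j$ of gene $j$ has expected squared length $m(1+|\beta_j|^2)$. Thus $D/m$ is the squared error of the adjustment relative to that variation. Part (ii) covers RUV-III with any rule for choosing $K$. The calculation for (i) is of the kind used for covariance adjustment by Rao (1967).

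The terms of $D$ pull in opposite directions. Each contrast that is declared unwanted erases one dimension of individual variation, which costs $d$ in all. With too few contrasts, $\alpha$ is poorly estimated, which costs $T-k$. We always have $D\ge k$. Equality would hold if $\mathcal V$ were the column space of $W$, as it could be with arbitrary signed weights. Any excess over $k$ in the best design is therefore the price of using averages.

## 3 Optimal designs when all components are fitted

Put $\ell_1=\min\{k,\log(em/b_1)\}$, $\ell_2=\log(e+k/b_2)$ and

$$\Psi=\min\left\{\sqrt{km},\ \ k\sqrt{\frac{m}{b_1\ell_1}}+\frac{k^2}{b_2\ell_2}\right\}.\tag{4}$$

**Theorem 2.** There is an absolute constant $\kappa_0$ with the following property. For $\kappa\ge\kappa_0$ there are positive $c,C,m_0$, depending only on $s$ and $\kappa$, such that

$$c\Psi\le\sup_{W\in\mathcal W_\kappa}\ \min_{\mathcal C(b_1,b_2)}D\le C\Psi$$

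whenever $m\ge m_0$, $1\le k\le m/\log^5m$, $1\le b_1\le m$ and $b_2\ge1$.

**Corollary 1.** In this range, the worst-case value is $O(k)$ if and only if $m/b_1$ and $k/b_2$ are both bounded.

The corollary is read off from (4). The hard case in the theorem is an ordinary one. The lower bound holds with probability tending to one for a matrix of independent normal rows, after truncation and standardization. The proof counts designs: there are too few of them for any to be well aligned with a random $W$.

For the upper bound we use Kashin's representation to write each $w_i$ with bounded coordinates. Each assay picks a few blocks of coordinates and rounds them at random to signs. Assays with the same sign pattern on a block are pooled. Subsampling and rounding Kashin coefficients is an idea from distributed mean estimation (Chen et al. 2020).

**Note.** If $k=o(m)$ is known, the pools can be formed without knowing $W$. Set aside $n_1\ge m$ controls, with data $Y_1$. Let $\check W\in\mathcal W$ be $\sqrt m$ times the first $k$ left singular vectors of $P_{M^\perp}Y_1=W\alpha_1+P_{M^\perp}\epsilon_1$. The next singular value is at most $\|\epsilon_1\|$, so

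$$\|P_{\check W^\perp}W\|\le2\|\epsilon_1\|/\sigma_k(\alpha_1),$$

where $\sigma_k$ denotes the $k$th singular value. Hence, with probability tending to one, $\|\check WO-W\|$ is below an absolute constant for some orthogonal $O$. Bounded leverage is then preserved, and the singular values of $\Pi W$ and $\Pi\check W$ differ by a bounded amount. If the value of $T$ computed from $\check W$ is $o(m)$, all these singular values diverge, so that value is asymptotic to the true $T$. The designs of Theorems 2, 4 and 5 can thus be built from $\check W$, and Theorem 1 applies to the remaining genes conditionally on $Y_1$.

## 4 Asymptotic analysis when the pool size is bounded

One might hope to escape the cost of small pools by fitting fewer components. We examine this for fixed $k$, using the loss $q_K=\|\Delta_K\|/\|W\alpha\|$ of JGS. We write w.p. $\to1$ for "with probability tending to one".

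**Theorem 3.** Assume (I), and fix $k,\kappa,b_1,b_2$ and $\theta>0$. Suppose that $W\in\mathcal W_\kappa$, $m\to\infty$, $n_c\ge2m$, $p=1$ and $|\beta|^2=\theta n$.

(i) There is $c>0$ such that, for any sequence of designs in $\mathcal C(b_1,b_2)$, w.p. $\to1$,

$$q_K\ge c\max\{d^{-1/2},(d/m)^{1/2}\}\ge c\,m^{-1/4}\tag{5}$$

simultaneously for all admissible $K\ne k$. If $\theta$ exceeds a constant depending on $k,\kappa,b_1,b_2$, then (5) also holds for $K=k$, when that is admissible.

(ii) Some designs in $\mathcal C(1,1)$ have $q_d=O_P(m^{-1/4})$.

(iii) Some designs with a bounded number of disjoint pools, of unrestricted size, have $q_d=O_P(m^{-1/2})$.

So when individuals of a class differ in this way, the best rate under (a) and (b) is exactly $m^{-1/4}$, apart from the case of weak biology with $K=k$. Moreover, a design with $d$ proportional to $m$ is inconsistent for every $K>k$. This does not contradict JGS, whose theorem and simulations have exact matching. It shows that their conclusion that overfitting is harmless depends on that assumption.

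## 5 Asymptotic analysis when only the overlap is bounded

We now let $k$ grow and drop the leverage condition. First we limit the number of contrasts to $r$.

**Theorem 4.** Fix $b_2$. Suppose that $k\to\infty$, $k\log^3m\le r=o(m/k)$ and $\log\log m=o(\log r)$. Then

$$\sup_{W\in\mathcal W}\ \min_{\mathcal C(m,b_2):\ d\le r}T=(1+o(1))\frac{k}{1-r^{-2b_2/k}}.$$

By Theorem 1(ii), the lower bound applies to every estimator based on the controls and the PR contrasts.

The upper bound has a meaning outside RUV. Take $s=b_2=1$. In the stated range, every centered isotropic set of $m$ points in $\mathbb R^k$ has a partition into at most $r$ cells for which the eigenvalues of the between-cell covariance have *harmonic* mean at least $(1-o(1))(1-r^{-2/k})$. The classical rate-distortion formula concerns their arithmetic mean.

The pools are built one at a time, guided by a trace-of-inverse potential in the spirit of Batson et al. (2012). A new difficulty is that an assay can be used only $b_2$ times. We therefore give the unused assays advance credit for the information they will supply. A spherical cap yields a pool that repays this credit to first order. A determinant argument shows that the first-order calculation rarely fails.

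Optimizing over $r$ reveals a change point at $m\approx k^3$.

**Theorem 5.** Fix $b_2$. Suppose that $k\to\infty$ and $\log m/\log k\to\gamma<\infty$. Then

$$\sup_{W\in\mathcal W}\ \min_{\mathcal C(m,b_2)}D=(1+o(1))\times\begin{cases}2\sqrt{km},&1<\gamma<3,\\[2pt] k^2/(4b_2\log k),&\gamma>3.\end{cases}$$

In the first case, pools of size one attain the bound for every $W\in\mathcal W$.

Below the change point, averaging with bounded overlap does not even improve the worst-case leading constant. Above it, averaging helps, but the error exceeds the ideal value $k$ by the factor $k/(4b_2\log k)$.

**Note.** We do not find the constant at $\gamma=3$. The upper bounds use (II), so they do not cover factors confounded with the classes. The results on RUV-III do not cover pools chosen by looking at the non-control genes.

## 6 Appendix: Proofs

Positive constants $c,C$ may change from line to line. They depend only on the quantities fixed in the statement being proved, and on $\delta$ where it appears. We use four published results.

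**(F1)** (Davidson and Szarek 2001) Let $n_1\le n_2$. With probability at least $1-2e^{-t^2/2}$, all singular values of an $n_1\times n_2$ standard normal matrix lie within $\sqrt{n_1}+t$ of $\sqrt{n_2}$.

**(F2)** (Tropp 2012) Let $Z_i$ be independent centered $k\times k$ matrices with $\|Z_i\|\le L$, and suppose $\|\sum\mathrm EZ_iZ_i'\|$ and $\|\sum\mathrm EZ_i'Z_i\|$ are at most $\sigma^2$. Then $\mathrm P(\|\sum Z_i\|\ge t)\le2k\exp\{-t^2/(2\sigma^2+2Lt/3)\}$.

**(F3)** (Kashin 1977; Lyubarskii and Vershynin 2010) There is a $k\times2k$ matrix $F$ with $FF'=I_k$ such that every $w\in\mathbb R^k$ equals $Fz$ for some $z$ with $\max_l|z_l|\le C|w|/\sqrt k$. The constant is absolute.

**(F4)** (de Hoog and Mattheij 2007; Avron and Boutsidis 2013) If $Q$ is $m\times k'$ with orthonormal columns and $k'\le N\le m$, some set $S$ of $N$ rows has $\operatorname{tr}(Q_S'Q_S)^{-1}\le k'(m-k'+1)/(N-k'+1)$.

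We also record some elementary facts. Let $\lambda_1,\dots,\lambda_k\in[0,m]$ be the eigenvalues of $W'\Pi W$. Then $D=d+\sum_l(m-\lambda_l)/(1+\lambda_l)$, and at least $k-d$ of the $\lambda_l$ vanish. With the inequality between arithmetic and harmonic means, this gives

$$\max(d,k)\le D\le d+T,\qquad \frac{mk^2}{k+\operatorname{tr}W'\Pi W}\le T\le2D.\tag{6}$$

The space $\mathcal V$ has a basis of $d$ vectors of the form $1_S/|S|-1_{S^*}/|S^*|$, where $S,S^*$ are pools. These involve at most $2d$ pools and $2db_1$ assays. Hence

$$\operatorname{tr}W'\Pi W\le2\kappa b_1dk\qquad\text{for }W\in\mathcal W_\kappa.\tag{7}$$

In every construction below, all pools of a class form a single PR set. Then $\mathcal V$ consists of the linear combinations of pool indicators that sum to zero over each class.

### Proof of Theorem 1

Let the columns of $V$ be an orthonormal basis of $\mathcal V$. Put

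$$B=V'W,\quad W_\perp=W-VB,\quad \Omega=I_d+BB',\quad \xi=W\alpha+\epsilon,\quad Z=V'\xi_c.$$

For $K=d$, the matrix $U_d'\Gamma$ is almost surely an invertible matrix times $V'$. Hence $\hat W\hat\alpha=P_{1^\perp}\xi_cZ'(ZZ')^{-1}V'Y$.

The population regression coefficient of $P_{1^\perp}\xi_j$ on $V'\xi_j$ is

$$L=(V+WB')\Omega^{-1}=V+W_\perp B'\Omega^{-1}.$$

We have $W-LB=W_\perp(I+B'B)^{-1}$ and $W_\perp'W_\perp=mI-B'B$. Therefore

$$\|L\|_2^2=d+\sum_l\frac{(m-\lambda_l)\lambda_l}{(1+\lambda_l)^2},\qquad \|W-LB\|_2^2=\sum_l\frac{m-\lambda_l}{(1+\lambda_l)^2}.$$

These add up to $D$. Since $(m+1)/(1+\lambda_l)\le D+1$, the second is at most $D(D+1)/(m+1)$.

By normality, $R=P_{1^\perp}\xi_c-LZ$ is independent of $Z$. Its columns are independent and centered, with expected squared length

$$\tau=\|W-LB\|_2^2+\|P_{1^\perp}-LV'\|_2^2=m-1-2d+D.$$

In particular $\tau d\le2mD$. For a non-control gene,

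$$(\Delta_d)_j=\{(LB-W)\alpha_j+LV'(\epsilon_j+X\beta_j)\}+RZ'(ZZ')^{-1}V'(\xi_j+X\beta_j).$$

The two terms are uncorrelated, because $R$ is centered and independent of the other variables shown. The first has mean square $\|W-LB\|_2^2+(1+|\beta_j|^2)\|L\|_2^2$. Since $\mathrm E(ZZ')^{-1}=\Omega^{-1}/(n_c-d-1)$, the second has mean square

$$\frac{\tau(d+|\beta_j|^2\operatorname{tr}\Omega^{-1})}{n_c-d-1}\le\frac{2mD(1+|\beta_j|^2)}{n_c-d-1}.$$

This proves (i). For later use, the error on the controls is $(LZ-W\alpha_c)+RZ'(ZZ')^{-1}Z$, so

$$\mathrm E\|(\Delta_d)_c\|_2^2\le2n_cD+2\tau d\le(2n_c+4m)D.\tag{8}$$

For (ii), reveal $X$ as well. The observations then depend on $\alpha_j$ only through $B\alpha_j+V'\epsilon_j$. The conditional covariance of $\alpha_j$ is $(I+B'B)^{-1}$, so the smallest mean squared error is $m\operatorname{tr}(I+B'B)^{-1}$. ∎

### Proof of Theorem 2

We begin with the hard example, which also serves for Theorems 4 and 5. Let $G$ have $m$ independent rows, each $N(0,I_k)$ conditioned on having squared length at most $2k$. The conditioning event has probability at least $1/2$. A row has covariance $v_kI_k$, where $0<v_k\le1$ and $v_k\to1$. Define

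$$\Sigma_G=G'P_{M^\perp}G/m,\qquad W_*=P_{M^\perp}G\,\Sigma_G^{-1/2},\qquad\kappa_0=16/\inf_kv_k,$$

$$h_d=\min\{2db_1\log(em/b_1),\ \ mb_2\log(e+2ed/b_2)+2d\log(2d)\}.$$

**Lemma 1.** Fix $0<\delta<1/2$. Let $m\to\infty$, with $k\le m/\log^5m$ and with $b_1,b_2$ varying arbitrarily. Then, w.p. $\to1$, $W_*\in\mathcal W_{\kappa_0}$ and all designs in $\mathcal C(b_1,b_2)$ with $d\ge1$ satisfy

$$\operatorname{tr}W_*'\Pi W_*\le(1+2\delta)dk/v_k+Ch_d.\tag{9}$$

Under the conditions of Theorem 4, w.p. $\to1$ all designs in $\mathcal C(m,b_2)$ with $d\le r$ also satisfy

$$\operatorname{tr}W_*'\Pi W_*\le(1+4\delta)mk(1-r^{-2b_2/k}).\tag{10}$$

*Proof.* By (F2), $\|G'G/m-v_kI\|\to0$ in probability. Also $\mathrm E\|G-P_{M^\perp}G\|_2^2\le sk=o(m)$, so $\|\Sigma_G-v_kI\|\to0$ in probability. Rows of $P_{M^\perp}G$ have squared length at most $8k$. Hence $W_*\in\mathcal W_{\kappa_0}$ w.p. $\to1$. Since $\Pi M=0$,

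$$\operatorname{tr}W_*'\Pi W_*\le\|\Pi G\|_2^2/\lambda_{\min}(\Sigma_G).$$

There are at most $e^{h_d}$ possible spaces $\mathcal V$ of dimension $d$. To see this, specify a basis of $d$ differences of pools. One way is to list $2d$ pools, each in at most $(em/b_1)^{b_1}$ ways. Another is to number the pools involved by $1,\dots,2d$, to say which of them contain each assay, and then to list $d$ pairs. There are at most $(e+2ed/b_2)^{b_2}$ choices per assay and $(2d)^{2d}$ lists of pairs.

Now fix $\mathcal V$. A Gaussian measure of a centered ball cannot increase under translation (Anderson 1955). A row $g$ of $G$ therefore satisfies $\mathrm Ee^{t'g}\le e^{|t|^2/2}$. Let $G_0$ be an independent $m\times k$ standard normal matrix. For $0<a<1$,

$$\mathrm Ee^{a\|\Pi G\|_2^2/2}=\mathrm Ee^{\sqrt a\operatorname{tr}G'\Pi G_0}\le\mathrm Ee^{a\|\Pi G_0\|_2^2/2}=(1-a)^{-dk/2}.$$

Taking $a$ small gives $\mathrm P\{\|\Pi G\|_2^2\ge(1+\delta)dk+Ct\}\le e^{-t}$. Put $t=2h_d$ and note that $h_d\ge2\log m$. The union bound over all spaces and all $d\le m$ is at most $1/m$. This proves (9).

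For (10), the density of $G$ is at most $2^m$ times that of $G_0$. Let $0<x<1$ and $y=x/(1-x)$. Apply Markov's inequality to

$$\exp\{(1-\delta)(\|\Pi G_0\|_2^2-y\|G_0-\Pi G_0\|_2^2)/2\},$$

and use $1+(1-\delta)y\ge(1+y)^{1-\delta}$. This yields

$$\mathrm P(\|\Pi G\|_2^2\ge x\|G\|_2^2)\le2^m\delta^{-dk/2}(1-x)^{(1-\delta)(m-d)k/2}.$$

Choose $x=1-r^{-2b_2(1+3\delta)/k}$. Since $rk=o(m)$, the logarithm of the bound for $d\le r$ is at most

$$-\{(1-\delta)(1+3\delta)-o(1)\}mb_2\log r.$$

The logarithm of the number of spaces with $d\le r$ is at most $(1+o(1))mb_2\log r$, so the union bound tends to zero. Finally, $\|G\|_2^2/\lambda_{\min}(\Sigma_G)=(1+o_P(1))mk$, and $x\le(1+3\delta)(1-r^{-2b_2/k})$ by concavity. ∎

*Lower bound.* Take a realization $W=W_*\in\mathcal W_{\kappa_0}$ satisfying (9) with $\delta=1/4$. Use (7), together with $d\le m$ and $\log(e+d)\le b_2\log(e+d/b_2)$. We get

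$$\operatorname{tr}W'\Pi W\le C\min\{d(k+b_1\ell_1),\ dk+mb_2\log(e+d/b_2)\}.$$

By (6), every design therefore satisfies

$$mk^2\le CD^2(k+b_1\ell_1),\qquad mk^2\le CD\{Dk+mb_2\log(e+D/b_2)\}.$$

If $D\ge c\sqrt{km}$ for a suitably small $c$, we are done. Otherwise the first inequality gives $D\ge ck\sqrt{m/(b_1\ell_1)}$. The second gives $t\log(e+t)\ge cy^2$, where $t=D/b_2$ and $y=k/b_2$. Either $t\ge y^2$ or $\log(e+t)\le2\ell_2$. In both cases $D\ge ck^2/(b_2\ell_2)$. Hence $D\ge c\Psi$.

*Upper bound.* Let $W\in\mathcal W_\kappa$. From each class $h$, reserve a set $\mathcal R_h$ of at most $k$ assays whose mean row has squared length at most $\kappa$. If the class has at most $k$ members, take all of them; their mean is zero by (II). Otherwise a simple random sample of size $k$ meets the bound in expectation. Each reserved assay forms a pool of size one and is used nowhere else.

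**Lemma 2.** Let $1\le\nu\le C\sqrt{m/k}$. Consider a random design that includes these singletons. Suppose the span of its pool indicators contains the columns of a matrix $\tilde W$ with independent rows satisfying

$$\mathrm E\tilde w_i=w_i,\quad|\tilde w_i|\le C\nu\sqrt k,\quad\mathrm E|\tilde w_i|^2\le C\nu k,\quad\Big\|\sum_i\operatorname{Var}\tilde w_i\Big\|\le C\nu m\log m.$$

Then for large $m$, $T\le Ck\nu$ with probability at least $3/4$.

*Proof.* Let $1_h$ be the indicator of class $h$, and set

$$\bar W=\tilde W-\sum_h|\mathcal R_h|^{-1}1_{\mathcal R_h}1_h'\tilde W.$$

Its columns lie in $\mathcal V$. Each $\tilde W'1_h$ has mean zero, so by Markov's inequality

$$\|\tilde W\|_2^2+\sum_h|\tilde W'1_h|^2\le C\nu km$$

with probability at least $7/8$. Note that $\nu k\le Cm/\log^{5/2}m$. On this event, $\|\bar W\|_2^2\le C\nu km$ and $\|W'(\bar W-\tilde W)\|\le C\sqrt{\nu km}=o(m)$.

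Apply (F2) to $W'\tilde W-mI=\sum_iw_i(\tilde w_i-w_i)'$, with $L=C\nu k$ and $\sigma^2=C\nu km\log m$. The norm exceeds $m/4$ with probability at most $2k\exp(-c\log^{3/2}m)$, which tends to zero. So with probability at least $3/4$ we also have $\sigma_k(W'\bar W)\ge m/2$. Since $W'\Pi W\succeq W'\bar W(\bar W'\bar W)^{-1}\bar W'W$,

$$\operatorname{tr}(W'\Pi W)^{-1}\le\|\bar W\|_2^2/\sigma_k(W'\bar W)^2\le C\nu k/m.\qquad∎$$

Let $N$ be the number of pools. Since $d\le N$ and $\mathrm P(N\le2\mathrm EN)\ge1/2$, Lemma 2 gives a realization with $D\le2\mathrm EN+Ck\nu$. We use two schemes. In both, $\tilde w_i=w_i$ for reserved assays, and the instructions concern the other assays.

In the first scheme $\nu=\sqrt{m/k}$. Independently with probability $1/\nu$, assay $i$ becomes a pool of size one and $\tilde w_i=\nu w_i$. Otherwise $\tilde w_i=0$. Lemma 2 applies and $\mathrm EN\le sk+\sqrt{km}$. Thus $D\le C\sqrt{km}$ for a design in $\mathcal C(1,1)$.

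For the second scheme put

$$u=\sqrt{m/(b_1\ell_1)}+k/(b_2\ell_2)\ge1,\qquad \ell=\min\{k,\lceil\log_2(2u)\rceil\}.$$

We may assume $u\le\sqrt{m/k}$, and must show $D\le Cku$. With $x=m/b_1$ and $y=k/b_2$, we have $u^2\ge x/\log(ex)$ and $u\ge y/\log(e+y)$. Also $\ell_1\le k$ and $\ell_2\le2k$. It follows that $\ell\ge c\max(\ell_1,\ell_2)$.

By (F3), $w_i=Fz_i$, with all $|z_{il}|$ bounded by a constant $z_*$. Split the $2k$ coordinates into $J\le3k/\ell$ blocks of size at most $\ell$. Arrange the blocks in at most $b_2$ groups, each with at most $\lceil J/b_2\rceil$ blocks. Put $\nu=\max(u,\lceil J/b_2\rceil)$, so that $u\le\nu\le Cu$.

Independently in each group, each assay selects at most one block, every block having probability $1/\nu$. Draw independent signs $\varsigma_{il}$ with means $z_{il}/z_*$. Set $\tilde z_{il}=\nu z_*\varsigma_{il}$ on the selected blocks and $\tilde z_{il}=0$ elsewhere, and let $\tilde w_i=F\tilde z_i$.

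For each class, block and sign pattern, collect the assays of that class that selected that block and drew that pattern. Cut the collection into pools of size $b_1$ and at most one smaller pool. The design is in $\mathcal C(b_1,b_2)$, and its indicators span the columns of $\tilde W$.

The first three conditions of Lemma 2 are immediate. For the fourth, different groups are independent. Within a group, the second moment matrix of $\tilde z_i$ is block diagonal, and each block has trace at most $\nu z_*^2\ell$. Hence $\operatorname{Var}\tilde w_i\preceq C\nu(\log m)I$. Finally, since $2^\ell\le4u$ and $m/(b_1\ell)\le Cu^2$,

$$\mathrm EN\le sk+sJ2^\ell+mJ/(\nu b_1)\le Cku.$$

Thus $D\le Cku$, which completes the proof. ∎

### Proof of Theorem 3

By (F1), w.p. $\to1$, $\|\epsilon\|\le2\sqrt n$ and all $k$ singular values of $\alpha$ lie in $[\sqrt n/2,2\sqrt n]$. So $\|W\alpha\|$ is of order $\sqrt{mn}$. If $K<k$, then $\|\Delta_K\|\ge\sigma_k(W\alpha)$ and (5) follows.

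*Few contrasts.* Put $L_K=\hat WU_K'\Gamma$, so that $L_K=L_K\Pi$ and $\Delta_K=L_KY-W\alpha$. Let $V$ be as in the proof of Theorem 1, and let $P$ project $\mathbb R^n$ orthogonally to $\beta'$. Then

$$\Delta_KP=[\,L_KW-W,\ \ L_KV\,]\begin{pmatrix}\alpha\\V'\epsilon\end{pmatrix}P.$$

The product of the last two factors does not depend on $K$. By (F1) and $n\ge2m$, its $k+d$ singular values exceed $\sqrt n/4$ w.p. $\to1$. Also

$$\sqrt m=\|W\|\le\|L_KW-W\|+\|L_KV\|\,\|\Pi W\|,$$

and $\|\Pi W\|\le C\sqrt d$ by (7). Therefore $q_K\ge cd^{-1/2}$ for all admissible $K$. This proves (5) when $d\le\sqrt m$.

*Many contrasts.* Let $d>\sqrt m$. The matrix with rows $1_S'/|S|$ has row sums one and column sums at most $b_2$. Hence $\|\Gamma\|\le\sqrt{b_2}$.

Differences of consecutive rows of $\Gamma$ within PR sets span $\mathcal V$, so at least $d$ of them are nonzero. Each nonzero difference has an entry of absolute value at least $1/b_1$. Thus $4\|\Gamma\|_2^2\ge d/b_1^2$. The variable $|\Gamma X|^2$ has mean $\|\Gamma\|_2^2$ and variance at most $2b_2\|\Gamma\|_2^2$. Hence $|\Gamma X|\ge\sqrt d/(3b_1)$ w.p. $\to1$.

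By (2), $U_K'\Gamma\hat W=I_K$. Therefore

$$U_K'\Gamma\Delta_K=U_K'\Gamma(Y-W\alpha).\tag{11}$$

Suppose $K>k$. Since $\Gamma Y-\Gamma\epsilon$ has rank at most $k+1$, we have $\|(I-U_KU_K')\Gamma Y\|\le\|\Gamma\epsilon\|$. Let $v$ be the unit vector along the projection of $\beta'$ onto the null space of $\alpha$. The projection of $\beta'$ onto the row space has expected squared length $k|\beta|^2/n$, so $\beta v\ge|\beta|/2$ w.p. $\to1$. By (11),

$$\sqrt{b_2}\|\Delta_K\|\ge|U_K'\Gamma Yv|\ge|\Gamma X||\beta|/2-2\|\Gamma\epsilon\|\ge c\sqrt{nd}.$$

For $K=k$, use $\|U_K'\Gamma Y\|=\|\Gamma Y\|$ in (11) to get

$$\sqrt{b_2}\|\Delta_K\|\ge|\Gamma X||\beta|-2\|\Gamma W\alpha\|-\|\Gamma\epsilon\|.$$

By (7), $\|\Gamma W\alpha\|\le\sqrt{8\kappa b_1b_2k\,nd}$. The right side is thus at least $c\sqrt{nd}$ when $\theta$ is large enough. This proves (i).

*Attainment.* Since $n_c-d-1\ge m$, Theorem 1(i) and (8) give $\mathrm E\|\Delta_d\|_2^2\le CnD$. Hence $q_d=O_P(\sqrt{D/m})$. The first scheme in the proof of Theorem 2 gives (ii). The second, with $b_1=m$ and $b_2=1$, has bounded $N$ and $D$, and gives (iii). ∎

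### Proof of Theorem 4

The lower bound follows from (6) and (10), since $m(1-r^{-2b_2/k})\to\infty$ and $\delta$ is arbitrary.

For the upper bound, fix $0<\delta<1/10$ and take any $W\in\mathcal W$. All estimates below are uniform in $W$. Write $b=b_2$ and set

$$\rho=1-r^{-2(1-\delta)/k},\qquad a=(1-9\delta)\rho,\qquad f=4b(\log m)/r.$$

Then $a\ge c/k$ and $fk\le4b/\log^2m$.

*Step 1: the process.* Start with $Z=W/\sqrt m$, whose rows we call $z_i'$. There are $b$ rounds. At the start of a round every assay is *free*. A step chooses a pool $S$ of free assays from one class and subtracts their mean from their rows of $Z$. These assays then cease to be free. The round ends when none is free. Each assay thus lies in $b$ pools.

In round $l$, define

$$\omega=(1-a)^{b-l},\qquad \Sigma=\sum_{i\text{ free}}z_iz_i',\qquad H=I-\omega(Z'Z-a\Sigma),\qquad\Phi=\operatorname{tr}H^{-1}.$$

Before a step, put $\zeta=|S|^{-1/2}\sum_{i\in S}z_i$ and $\Sigma_S=\sum_{i\in S}z_iz_i'$. The step lowers $Z'Z$ by $\zeta\zeta'$ and $\Sigma$ by $\Sigma_S$. It therefore adds $\omega(\zeta\zeta'-a\Sigma_S)$ to $H$. Since $\Sigma\preceq Z'Z\preceq I$, we always have

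$$\omega a\Sigma\preceq H\preceq I.\tag{12}$$

Initially $H=\{1-(1-a)^b\}I$. When a new round starts, $\Sigma$ changes from $0$ to $Z'Z$ and $\omega$ is divided by $1-a$, so $H$ is unchanged. At the end, $H=I-Z'Z$.

The span of the pool indicators contains the columns of $W/\sqrt m-Z$. It also contains those of $M$, and $M'W=0$. Hence the projection of $W$ onto this span is $\Pi W$, and at the end $W'\Pi W/m\succeq I-Z'Z=H$. Since $H\preceq I$, the final value of $\Phi$ is at least $T$. It remains to choose the pools so that $\Phi$ grows by a factor $1+o(1)$ at most.

*Step 2: choosing a pool.* Let $\bar m$ be the number of free assays. If $\bar m\le1/f$, finish the round with singletons. For these $\zeta\zeta'=\Sigma_S$, so $H$ can only increase. Otherwise we choose a pool of size $\lceil f\bar m\rceil\le2f\bar m$. The total number of pools is then at most $b\{1+(1+\log m)/f\}\le r$.

Suppose that $H$ is positive definite; Step 3 shows that it stays so. Put $y_i=\sqrt\omega H^{-1}z_i$ and $t_i=\omega z_i'H^{-1}z_i$. By (12), the sums over free assays satisfy $a\sum t_i\le k$ and $a\sum|y_i|^2\le\Phi$. So at least half the free assays satisfy

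$$at_i\le4k/\bar m,\qquad a|y_i|^2\le4\Phi/\bar m.\tag{13}$$

Divide these into shells. The *inner* shell has $a|y_i|^2\le\Phi/(\bar m\log^2m)$. The rest fall into at most $C\log\log m$ shells, in each of which $|y_i|^2$ varies by a factor of at most $1+\delta$. Some intersection $\mathcal I$ of a class and a shell has at least $c\bar m/\log\log m$ members. If its shell is the inner one, take any $S\subset\mathcal I$ of the required size.

Otherwise let $v$ be uniform on the unit sphere of $\mathbb R^k$. Then $v_1^2$ has the Beta$(1/2,(k-1)/2)$ law. Integrating its density over $[\rho,\rho+(1-\rho)/k]$, and using $k\rho\le2\log r$, gives

$$\mathrm P(v_1\ge\sqrt\rho)\ge c(1+k\rho)^{-1/2}(1-\rho)^{(k-1)/2}\ge c\,r^{-(1-\delta)}/\sqrt{\log r}.$$

By averaging, there is a unit vector $v$ such that $v'y_i\ge\sqrt\rho|y_i|$ for at least this fraction of $\mathcal I$. These assays number more than $2f\bar m$, because $r^\delta$ exceeds every fixed power of $\log m$. Choose $S$ among them. Then

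$$\frac1{|S|}\Big|\sum_{i\in S}y_i\Big|^2\ge\rho|S|\min_{i\in S}|y_i|^2\ge\frac\rho{1+\delta}\sum_{i\in S}|y_i|^2.\tag{14}$$

*Step 3: the effect of one step.* Put

$$B_+=\omega H^{-1/2}\zeta\zeta'H^{-1/2},\qquad B_-=\omega aH^{-1/2}\Sigma_SH^{-1/2}.$$

The new matrix is $H^{1/2}(I+B_+-B_-)H^{1/2}$. By (13), $\operatorname{tr}B_-\le8fk$, which is less than $\delta$ for large $m$. So the new matrix is positive definite. Moreover

$$\operatorname{tr}(H^{-1}B_+)=\frac1{|S|}\Big|\sum_Sy_i\Big|^2,\qquad\operatorname{tr}(H^{-1}B_-)=a\sum_S|y_i|^2.$$

We always have $(I+B_+-B_-)^{-1}\preceq I+2B_-$. By (13), any step therefore multiplies $\Phi$ by at most $1+16f$. A step in the inner shell multiplies it by at most $1+4f/\log^2m$.

Call a step *heavy* if $\|B_+\|>\delta$. Suppose a step is neither heavy nor in the inner shell. We have $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$, and $(B_+-B_-)^2\preceq2\delta(B_++B_-)$. Hence

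$$(I+B_+-B_-)^{-1}\preceq I-(1-4\delta)B_++(1+4\delta)B_-.$$

By (14) and the choice of $a$, the change in $\Phi$ is at most

$$\left\{(1+4\delta)a-\frac{(1-4\delta)\rho}{1+\delta}\right\}\sum_S|y_i|^2\le0.$$

*Step 4: heavy steps are rare.* Since $B_+$ has rank at most one, a step changes $\log\det H$ by

$$\log\det(I-B_-)+\log[1+\operatorname{tr}\{(I-B_-)^{-1}B_+\}]\ge-16fk+\log(1+\|B_+\|).$$

The closing singletons do not decrease it. Initially $\log\det H\ge k\log a$, and at all times $\log\det H\le0$. The number of heavy steps is therefore at most

$$\frac{k\log(1/a)+16fkr}{\log(1+\delta)}\le Ck\log m.$$

Over the whole process, $\Phi$ is multiplied by at most

$$\exp(Cfk\log m+4fr/\log^2m)\le\exp(C/\log m).$$

Thus $T\le(1+o(1))k/\{1-(1-a)^b\}$. By concavity,

$$1-(1-a)^b\ge(1-9\delta)\{1-(1-\rho)^b\}\ge(1-9\delta)(1-\delta)(1-r^{-2b/k}).$$

Letting $\delta\to0$ completes the proof. ∎

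### Proof of Theorem 5

Let $\gamma>3$. Theorem 4 applies with $r=\lfloor k^2/\log^2k\rfloor$ and with $r=k^2$. In both cases its right side is $(1+o(1))k^2/(4b_2\log k)$. The first choice gives the upper bound, since $D\le r+T$. The second gives the lower bound, since $D\ge T-k$ and any design with $d>k^2$ has $D>k^2$.

Let $1<\gamma<3$. We have $h_d\le Cm\log m$ and $v_k\to1$. By (9), there is a $W\in\mathcal W$ for which all designs satisfy

$$k+\operatorname{tr}W'\Pi W\le(1+3\delta)k(d+d_0),\qquad d_0=1+Cm(\log m)/k.$$

Since $\gamma<3$, $d_0=o(\sqrt{km})$. Since $\gamma>1$, $k=o(\sqrt{km})$. By (6),

$$D\ge d-k+\frac{km}{(1+3\delta)(d+d_0)}\ge2\sqrt{\frac{km}{1+3\delta}}-d_0-k.$$

This gives the lower bound on letting $\delta\to0$.

For the upper bound, take any $W\in\mathcal W$. Apply (F4) to $Q=[\,W/\sqrt m,\ M(M'M)^{-1/2}\,]$ with $N=\lceil\sqrt{km}\rceil$. Make each selected assay a pool of size one. By block inversion, the leading $k\times k$ block of $(Q_S'Q_S)^{-1}$ is $m(W'\Pi W)^{-1}$. Hence

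$$D\le N+\frac{(m+1)(k+s)}{N-k-s+1}=(2+o(1))\sqrt{km}.\qquad∎$$
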